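\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{Finding the Largest Cluster of a Hawkes Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private estimators of Hawkes processes can be calibrated to the largest cluster of related events, which a learner who sees only timestamps is not told. We ask whether the learner can find this cluster. Consider background intensity $\mu$, excitation function $\alpha e^{-t}$ with $\alpha<1$, and horizon $T$. The largest cluster packs about $n=\log T/(\alpha-1-\log\alpha)$ events into a time of order $\sqrt n$, so it is a conspicuous burst. We show that it is nevertheless hidden. The best single guess hits it with probability $\exp(-(c+o(1))n^{1/3})$, for an explicit constant $c$. The best list of $\exp(x\sqrt n)$ guesses hits it with a probability that converges to an explicit theta distribution function of $x$. Both limits are attained by scanning event counts. Finally, the size of the largest cluster is asymptotically independent of the entire sequence of timestamps.
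\end{abstract}

\section{Introduction}

Earthquake catalogues, infection records and logs of online activity say when events happened, but rarely which event caused which. The Hawkes process \cite{hawkes} is a standard model for such data. Its events fall into clusters, or \emph{trees}, each made of a spontaneous event and everything that it triggers \cite{ho}. Only the superposition of the trees is observed.

These trees matter for privacy. Ghassemi et al.\ \cite{source} estimate the parameters of the process while concealing the presence of any one tree, and their noise is scaled to the size of the largest tree. They distinguish a \emph{relation-aware} learner, who knows this size, from a \emph{relation-unaware} learner, who replaces it by an a priori bound of order $\log T$. The distinction presumes that the largest tree cannot be read off the timestamps. This is far from obvious. While that tree is alive, events arrive at a rate of order $\sqrt{\log T}$, and all but a vanishing fraction of them belong to it. One might expect to find it by looking for the largest burst.

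We show that no method finds it, and we determine how well it is hidden. The reason is that a very large tree evolves like a critical process, while the events around it keep their ordinary rate. Nearly identical bursts are produced much more often by several trees that grow together, none of which is a record. The longer the largest tree lasts, the more of these decoys there are.

With $n\sim\log T/(\alpha-1-\log\alpha)$, the results are as follows.
\begin{enumerate}
\item We find the limiting probability that an optimal list of $\exp(x\sqrt n)$ events meets the largest tree. It is the distribution function of a multiple of the maximum of a Brownian excursion (Section~\ref{sec:long}).
\item We find the exact exponent of the optimal success probability for lists of $\exp(\ell n^{1/3})$ events. This includes a single guess (Section~\ref{sec:short}).
\item We prove that, once the parameters are known, the timestamps carry asymptotically no information about the size of the largest tree (Section~\ref{sec:size}).
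\end{enumerate}
The main text gives the statements and sketches. Complete proofs are in the appendix.

\subsection{Related work}

The closest work is \cite{source}. Its Lemma~1 bounds the size of the largest tree by $3\log T/(1-\alpha)^2$ with high probability, but inference about that tree is not considered. Zuo et al.\ \cite{zuo} study private estimation when a single event, rather than a tree, is protected.

Inferring the trees from the timestamps is known as stochastic declustering. The posterior law of the parent of each event is explicit and is the basis of widely used algorithms \cite{zov,rasmussen}. We use this law, but we know of no earlier limits on what it reveals about extreme trees. Work on extremes and large deviations of cluster processes \cite{bt,bmz,bcw} describes the law of the process rather than the posterior of its trees. Our exponential tilting of trees is the standard one for Poisson cluster processes; see \cite{bt}.

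Daw \cite{daw} showed that the events of a tree of given size are conditionally uniform after a time change, and Daw and Goel \cite{dg} study the duration of a tree for the exponential kernel. We use the same time change, together with classical limit theorems for random trees \cite{rs,mm,by}.

Our question resembles the search for a planted structure \cite{acd,mst}. Here nothing is planted: the target and its decoys are rare fluctuations of the same process. Our impossibility proofs use a test martingale in the sense of \cite{ssvv}, and follow the pattern of information-density converses in coding theory \cite{vh}.

\section{Preliminaries}

\paragraph{Hawkes processes and trees.}
Fix $\mu>0$ and $0<\alpha<1$. Let $S$ be the set of timestamps of the stationary Hawkes process with intensity
\[
\mu+\alpha Z_{t-},\qquad Z_t=\sum_{t_i\le t}e^{-(t-t_i)},
\]
and let $N$ be its counting measure. As in \cite{source}, the decay rate is $1$. Roots arrive as a Poisson process of rate $\mu$, and each event has a Poisson$(\alpha)$ number of children, at independent Exp$(1)$ delays. Put
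\[
I_a=a-1-\log a,\qquad I=I_\alpha,\qquad A=\frac{\mu(1-\alpha)}{\alpha},\qquad n=\Big\lceil\frac{\log T}{I}\Big\rceil .
\]
Limits are taken as $T\to\infty$. Positive constants $c,C$ do not depend on $T$ and may change from line to line.

Let $P_a$ be the law of a tree rooted at time $0$ with offspring mean $a\in(0,1]$. Write $W$ for its size and $H$ for the time of its last event. The likelihood of a tree is proportional to $a^{W-1}e^{-aW}$ and $W$ has the Borel law, so
\begin{equation}\label{eq:tilt}
\frac{dP_a}{dP_\alpha}=\frac{\alpha}{a}\,e^{(I-I_a)W},\qquad P_1(W=k)=\frac{e^{-k}k^{k-1}}{k!}\sim\frac{k^{-3/2}}{\sqrt{2\pi}}.
\end{equation}
In particular, the law of a tree given its size does not depend on $a$.

\paragraph{The largest tree.}
Let $\cT_T$ be the largest tree rooted in $[0,T]$, with ties resolved in favour of the earliest root. Let $B_T$ be its size.

\begin{definition}
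For an integer $L\ge1$, let $p_T(L)$ be the supremum, over all randomized rules that map $S$ to a list of at most $L$ events, of the probability that the list contains an event of $\cT_T$.
\end{definition}

A rule may use $\mu$, $\alpha$ and the timestamps on the whole real line. The rules that we construct use only $S\cap[0,T]$.

\paragraph{The theta distribution.}
Let $\mathbf e$ be the standard Brownian excursion. The distribution function of $2\max\mathbf e$ is continuous, with $F(0)=0$ and
\[
F(x)=\sum_{j\in\mathbb Z}(1-j^2x^2)e^{-j^2x^2/2},\qquad x>0.
\]

\section{Finding the largest tree}

We use one tool to construct lists and another to show that they cannot be improved.

\paragraph{The scan rule.}
Fix an integer $h$ and a threshold $m$. For each integer $i\in[0,T-h]$, flag the window $(i,i+h]$ if it contains at least $m$ events. Let $\cL$ be the set of events in flagged windows. Output $\cL$ if $|\cL|\le L$, and a uniformly random subset of $L$ of its events otherwise. The next lemma, proved in Section~\ref{app:burst}, counts the decoys.

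\begin{lemma}\label{lem:burst}
For each $\omega\in(0,2\pi^2)$ there are $C$ and $h_0$ such that, for all $h\ge h_0$ and $m\ge1$,
\[
\P(N(0,h]\ge m)\le Ce^{Ah-(I+\omega/h^2)m},\qquad \E|\cL|\le CTm\,e^{Ah-(I+\omega/h^2)m}.
\]
\end{lemma}

\paragraph{A bet on the labels.}
Take any event $o$ and shift time so that it occurs at $0$. Call $o$ and its descendants \emph{inner}, and all other events \emph{outer}. Split $Z_t=X_t+Y_t$ into the inner and outer contributions, and put $b_t=\mu+\alpha Y_{t-}$.

Fix $a\in(\alpha,1)$, $R>0$ and $1<K_1<K_2$. An \emph{active interval} $(\sigma,\tau]$ starts when $X$ reaches or exceeds $K_2$, and ends when $X$ next falls to $K_1$. Let $J$ be the union of the successive active intervals, and let $\chi_t=\one\{t\in J,\ Y_{t-}\le R\}$. Define the finite product
\begin{equation}\label{eq:bet}
V(o)=\prod_{\text{outer }t:\ \chi_t=1}a\ \prod_{\text{inner }t:\ \chi_t=1}\Big(1+\frac{(1-a)b_t}{\alpha X_{t-}}\Big).
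\end{equation}
This is the wealth of a gambler who knows $S$ and bets that the next event is inner.

\begin{lemma}\label{lem:bet}
For every event $o$ and every $d$, we have $\P(V(o)\ge e^d\mid S)\le e^{-d}$.
\end{lemma}

\begin{proof}
Roots have intensity $\mu$, and children of $t_j$ have intensity $\alpha e^{-(t-t_j)}$. These depend on the past only through its timestamps. Hence, given $S$, the events choose their parents (or choose to be roots) independently, with probabilities proportional to these intensities \cite{zov,rasmussen}. Reveal the choices after $o$ in time order. Given $S$ and the earlier choices, the event at $t$ is outer with probability $b_t/(b_t+\alpha X_{t-})$. Each factor in \eqref{eq:bet} therefore has conditional mean one. Fatou's lemma gives $\E[V(o)\mid S]\le1$, and Markov's inequality concludes.
\end{proof}

The bet is fair at every event that can be selected from $S$. We will show that it wins heavily at the root of the largest tree.

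\subsection{List size needed for constant success probability}\label{sec:long}

\begin{theorem}\label{thm:long}
Let
\[
\kappa=\frac{\mu}{1-\alpha}\Big(\frac1\alpha-1+\log\alpha\Big)>0 .
\]
If $(\log L)/\sqrt n\to x\in[0,\infty)$, then $p_T(L)\to F(x/\kappa)$. Scan rules attain this limit.
\end{theorem}

\begin{proof}[Proof sketch]
The largest tree has $n+O(\log n)$ events, and its duration satisfies $H/\sqrt n\Rightarrow F$. Other trees add about $\mu H/(1-\alpha)$ events during its life. Since $\kappa=A-I\mu/(1-\alpha)$, Lemma~\ref{lem:burst} shows that at most about $e^{\kappa H}$ windows of length $H$ are as crowded. Conversely, for $a$ near $\alpha$, the bet at the root of the largest tree grows to nearly $e^{\kappa H}$. By Lemma~\ref{lem:bet}, a much shorter list is unlikely to contain such an event. The full proof is in Section~\ref{app:long}.
\end{proof}

\subsection{Success probability of short lists}\label{sec:short}

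For $a\in[\alpha,1]$ and $\ell\ge0$, define
\begin{gather*}
s_a=1-\frac{I_a}{I},\qquad \varphi_a=s_aA-\mu\Big(\frac a\alpha-1\Big),\\
\Gamma(\ell)=\max_{\alpha\le a\le1}\Big\{3\Big(\frac{\pi^2}{2}(1-s_a)\varphi_a^2\Big)^{1/3}-s_a\ell\Big\}.
\end{gather*}

\begin{theorem}\label{thm:short}
If $(\log L)/n^{1/3}\to\ell\in[0,\infty)$, then $\Gamma(\ell)>0$ and
\[
p_T(L)=\exp\big(-(\Gamma(\ell)+o(1))\,n^{1/3}\big).
\]
Scan rules attain this exponent. In particular,
\[
-\log p_T(1)\sim\Gamma(0)\,I^{-1/3}(\log T)^{1/3}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
A short list succeeds when the largest tree happens to have few decoys. Two rare events contribute. First, the tree may last only $xn^{1/3}$, which has probability about $\exp(-2\pi^2n^{1/3}/x^2)$. Second, the other trees may be unusually productive during that time, behaving as a Hawkes process with parameters $(\mu a/\alpha,a)$. A scan tuned to the best pair $(x,a)$ gives the lower bound. The bet with the same $a$ gives the matching upper bound. The full proof is in Section~\ref{app:short}.
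\end{proof}

For $(\mu,\alpha)=(1,1/2)$, one of the settings simulated in \cite{source}, the constants are $\kappa\approx0.61$ and $\Gamma(0)\approx1.64$.

\section{Estimating the size of the largest tree}\label{sec:size}

The relation-aware learner of \cite{source} needs only the number $B_T$, not the tree itself. This number has non-vanishing fluctuations of order one around $n-\frac{3}{2I}\log n$. The timestamps reveal nothing about them.

\begin{theorem}\label{thm:size}
The total variation distance between the law of $(S,B_T)$ and the product of its marginals tends to zero. Equivalently,
\[
\E\sum_k\big|\P(B_T=k\mid S)-\P(B_T=k)\big|\to0 .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Cut $[0,T]$ into blocks, and tell the learner which block contains the root of each event. The posterior probability of $\{B_T<k\}$ becomes a product of independent factors. The bet shows that no block has a substantial posterior probability of containing a record tree, so the product concentrates at its mean. The full proof is in Section~\ref{app:size}.
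\end{proof}

\subsection{Cost of being relation-unaware}

Let $\hat B$ be any statistic and let $S'$ be an independent copy of $S$. By Theorem~\ref{thm:size},
\[
\P(B_T\le\hat B(S))=\P(B_T\le\hat B(S'))+o(1).
\]
At a fixed confidence level, a bound on the tree size computed from the private sequence is thus no more reliable than one computed from an unrelated sequence with the same parameters. Declustering cannot make a learner relation-aware.

The same limits apply to an adversary who sees only timestamps. By Theorem~\ref{thm:long}, any chosen burst misses the largest tree with probability tending to one, however bursts are ranked. On the other hand, the adversary can narrow the search from order $T$ events to $\exp(O(\sqrt{\log T}))$. This is a statement about anonymity, not differential privacy: it does not cover an adversary who knows some of the relations.

\section{Conclusion and Discussion}

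We determined how well the largest tree of a Hawkes process can be located from its timestamps, and showed that the fluctuations of its size cannot be inferred at all. The results are asymptotic in $\log T$ at fixed parameters, and we have not tested their accuracy at practical horizons. Our proofs use the Markov property of the exponential kernel. Other kernels, especially heavy-tailed ones, and the regime $\alpha\uparrow1$ remain open.

\appendix
\section{Appendix}

\subsection{Basic estimates}\label{app:basic}

\paragraph{Tagged trees.}
Under $\Q$, place a tree with law $P_1$ at time $0$ on top of an independent stationary Hawkes process with parameters $(\mu,\alpha)$. We call the latter the \emph{background}. With $o$ the root of the tree, inner events have intensity $X_{t-}$ and outer events have intensity $b_t$. We write $V=V(o)$, still defined by \eqref{eq:bet}, and $\Q_k=\Q(\cdot\mid W=k)$. Note that $J$ depends only on the tree.

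The numbers of trees of each size $k$ rooted in $[0,T]$ are independent Poisson variables. By \eqref{eq:tilt}, their means are of order $k^{-3/2}e^{I(n-k)}$. Let $\cK$ be the set of integers in $[n-3I^{-1}\log n,\ n+n^{2/5}]$. The expected number of trees with size in $\cK$ is of order $n^{3/2}$, and for large $T$,
\begin{equation}\label{eq:range}
\P(B_T\notin\cK)\le e^{-cn^{2/5}}.
\end{equation}
For any property $G$ of a tree and its background, the Mecke formula gives
\begin{equation}\label{eq:mecke}
\P(B_T\in\cK,\ \cT_T\text{ has }G)\le Cn^{3/2}\max_{k\in\cK}\Q_k(G).
\end{equation}
The choice of $\cT_T$ depends only on sizes and root times. So, given $B_T=k$, this tree shifted to time $0$ has law $P_1(\cdot\mid W=k)$.

\paragraph{The background.}
The process $Z$, and $Y$ under $\Q$, is Markov with generator
\[
\cG_0f(y)=-yf'(y)+(\mu+\alpha y)(f(y+1)-f(y)).
\]
For $0<\theta\le\log(1/\alpha)$ we have $\alpha(e^\theta-1)<\theta$. Hence $\cG_0e^{\theta y}\le(C-cy)e^{\theta y}\le C'-e^{\theta y}$, and
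\begin{equation}\label{eq:moment}
\E[e^{\theta Z_t}\mid Z_0]\le e^{\theta Z_0}+C'\quad(t\ge0),\qquad \E e^{\theta Z_0}<\infty .
\end{equation}
The second bound follows from the first by starting the process empty at time $-u$ and letting $u\to\infty$.

\paragraph{The time change.}
For a single tree, $\int_0^\infty X_t\,dt=W$. Under $P_a$, in the clock $u=\int_0^tX$, the process $X$ becomes
\[
\tilde X(u)=1+\Pi(u)-u,
\]
where $\Pi$ is a Poisson process of rate $a$. It is stopped when it hits zero, at $u=W$. Real time is recovered from $dt=du/\tilde X(u)$.

\paragraph{The exponent.}
As $a$ increases from $\alpha$ to $1$, $s=s_a$ increases from $0$ to $1$. Regard $\varphi$ as a function of $s$. Then
\begin{equation}\label{eq:phi}
\varphi'(s)=A-I\lambda_a,\qquad\text{where }\lambda_a=\frac{\mu a}{\alpha(1-a)}.
\end{equation}
Thus $\varphi$ is strictly concave. It vanishes at $0$ and $1$, is positive in between, and has $\varphi'(0)=\kappa$.

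Put $\Phi(s)=3(\pi^2(1-s)\varphi^2/2)^{1/3}$. For $0<s<1$,
\begin{equation}\label{eq:Phi}
\Phi(s)=\min_{x>0}\Big\{(1-s)\frac{2\pi^2}{x^2}+\varphi(s)x\Big\}.
\end{equation}
Near zero, $\Phi(s)$ has order $s^{2/3}$, so $\Gamma(\ell)>0$. Also $(1-s)\varphi^2=(1-s)s^2(\varphi/s)^2$ is strictly decreasing on $[2/3,1]$. Therefore the maximum defining $\Gamma(\ell)$ is attained at some $s\in(0,2/3]$.

\subsection{Probability of a burst: proof of Lemma \ref{lem:burst}}\label{app:burst}

For every $\omega\in(0,2\pi^2)$ and all large $h$, there is a smooth function $v$ on $[0,h]$ with
\begin{equation}\label{eq:riccati}
|v|\le C/h,\qquad -v'-(e^v-1-v)\ge\omega/h^2 .
\end{equation}
Indeed, fix $\omega'\in(\omega,2\pi^2)$ and let $g(r)=\sqrt{2\omega'}\tan\big(\sqrt{\omega'/2}\,(\tfrac12-r)\big)$. This function is bounded on $[0,1]$ and solves $-g'-g^2/2=\omega'$. For $v(t)=g(t/h)/h$, the left side of the second inequality is $\omega'/h^2+O(h^{-3})$.

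Let $w=\log(1/\alpha)+v$ and
\[
M=\exp\Big(\int_0^hw\,dN-\int_0^h(e^w-1)(\mu+\alpha Z_t)\,dt\Big).
\]
This is the value of a positive local martingale, so $\E[M\mid Z_0]\le1$. Write $N_h=N(0,h]$. Using $dN=dZ+Z\,dt$ and integrating by parts,
\begin{align*}
\log M={}&N_h\log\tfrac1\alpha-(1-\alpha)\int_0^hZ+v(h)Z_h-v(0)Z_0\\
&+\int_0^h\big(-v'-(e^v-1-v)\big)Z-\mu\int_0^h\Big(\frac{e^v}{\alpha}-1\Big).
\end{align*}
We have $\int_0^hZ=N_h+Z_0-Z_h$, and the last term is $-Ah+O(1)$. By \eqref{eq:riccati},
\[
\log M\ge(I+\omega/h^2)N_h-Ah-C+(1-\alpha-C/h)Z_h-(1-\alpha+C/h)Z_0 .
\]
For large $h$ the coefficient of $Z_h$ is positive and $1-\alpha+C/h\le\log(1/\alpha)$. Then \eqref{eq:moment} gives $\E e^{(I+\omega/h^2)N_h}\le Ce^{Ah}$, which proves the first bound. The second follows from $\E|\cL|\le T\,\E[N_h;\,N_h\ge m]$ by summing the tail. \qed

\subsection{Duration of a large tree}

We use three classical results.
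\begin{itemize}
\item The height, in generations, of a Poisson Galton--Watson tree conditioned to have $k$ vertices, divided by $\sqrt k$, converges in law to $F$ \cite{rs}.
\item A random walk from $1$ with steps Poisson$(1)-1$, conditioned to first hit $0$ at step $k$, converges in law to $\mathbf e$ in the uniform norm when time is divided by $k$ and space by $\sqrt k$ \cite{mm}.
\item The integral $\int_0^1dr/\mathbf e(r)$ has distribution function $F$. This is Jeulin's identity; see \cite{by}.
\end{itemize}

\begin{lemma}\label{lem:duration}
Fix $K_1,K_2$ and $x>0$. Uniformly in $k\in\cK$:
\begin{enumerate}
\item[(i)] $\Q_k(H\le x\sqrt n)\to F(x)$ and $\Q_k(H>4n)\le e^{-cn}$;
\item[(ii)] $\Q_k(|J|\le x\sqrt n)\le F(x)+o(1)$;
\item[(iii)] $\Q_k(|J|\le xn^{1/3})\le\exp\big(-(2\pi^2/x^2-o(1))n^{1/3}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given the genealogy, an event in generation $j$ occurs at a sum of $j$ independent Exp$(1)$ variables. With probability tending to one the height is at most $k^{3/5}$. Chernoff and union bounds then show that all event times are within $k^{2/5}$ of their generation numbers, with probability tending to one. This gives the limit. The tail bound holds because $H$ is at most the sum of all $k-1\le2n$ delays.

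(ii) Up to a null set, $J$ contains $\{t:X_t>K_2\}$. With $\xi_k(r)=\tilde X(kr)/\sqrt k$, this gives
\[
\frac{|J|}{\sqrt k}\ge\int_0^1\frac{\one\{\xi_k(r)>K_2/\sqrt k\}}{\xi_k(r)}\,dr .
\]
At integer times $\tilde X$ is the conditioned walk above, and $\tilde X(j)-1\le\tilde X(u)\le\tilde X(j+1)+1$ for $u\in[j,j+1]$. So we may couple the $\xi_k$ to converge uniformly to $\mathbf e$ almost surely. Fatou's lemma and Jeulin's identity finish the proof.

(iii) Let $h=xn^{1/3}$ and take $v$ from \eqref{eq:riccati}. Put $v_t=v(\min\{h,|J\cap[0,t]|\})$. Under $\Q$,
\[
M_t=\exp\Big(v_tX_t-v_0-\int_0^t(\dot v_r+e^{v_r}-1-v_r)X_r\,dr\Big)
\]
is a positive local martingale with $M_0=1$. Let $U=\int_0^\infty X_t\one\{X_t\le K_2\}\,dt$. Off $J$ we have $\dot v_t=0$, $X_t\le K_2$ and $e^{v_t}-1-v_t\le C/h^2$ for almost every $t$. Hence, on $\{W=k,\ |J|\le h\}$,
\[
\log M_\infty\ge\omega k/h^2-CU/h^2-C/h .
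\]
From any state $X\le K_2$, with probability at least $e^{-K_2}$ the tree has no further event, and then $U$ increases by at most $K_2$. The strong Markov property gives $\Q(U>jK_2)\le(1-e^{-K_2})^j$. Separating the event $\{U>\sqrt n\}$, we obtain
\[
\Q(W=k,\ |J|\le h)\le Ce^{-\omega k/h^2}+Ce^{-c\sqrt n}.
\]
Divide by $\Q(W=k)\ge cn^{-3/2}$ and let $\omega\uparrow2\pi^2$.
\end{proof}

\begin{lemma}\label{lem:shorttree}
For fixed $x>0$,
\[
P_\alpha(n\le W\le2n,\ H\le xn^{1/3})\ge\exp\big(-In-(2\pi^2/x^2+o(1))n^{1/3}\big).
\]
\end{lemma}

\begin{proof}
Fix $x'\in(0,x)$ and $\delta>0$ with $x'/(1-\delta)<x$. Define $z$ on $[0,1]$ parametrically by
\[
z(u(t))=\frac2{x'}\sin^2\frac{\pi t}{x'},\qquad u(t)=\int_0^t\frac2{x'}\sin^2\frac{\pi t'}{x'}\,dt',\qquad 0\le t\le x'.
\]
Direct calculation gives $\int_0^1du/z=x'$ and $\frac12\int_0^1z'^2\,du=2\pi^2/x'^2$. It also gives $|z'|\le Cz^{-1/2}$ and $z(u)\ge c\min(u,1-u)^{2/3}$. Put $r=\lceil n^{1/4}\rceil$ and $\zeta(u)=\max\{r,n^{2/3}z(u/n)\}$ on $[0,n]$. Then $\zeta(0)=\zeta(n)=r$ and $|\zeta'|\le Cr^{-1/2}$.

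Require $\Pi$ to have $r$ jumps in $[0,\frac12]$, none in $(\frac12,1]$, exactly $n$ in $(1,n+1]$, and none in $(n+1,n+1+r]$. This has probability
\[
e^{-O(r\log r)}\,e^{-\alpha n}(\alpha n)^n/n!=e^{-In-o(n^{1/3})}.
\]
Under the resulting conditional law $P'$, the $n$ middle jumps, shifted by $-1$, are independent and uniform on $[0,n]$. Let
\[
G=\{\tilde X(1+u)\ge(1-\delta)\zeta(u)\text{ for all }u\in[0,n]\},
\]
where $\tilde X$ is not stopped at zero. On $G$ we have $W=n+r+1$ and $H\le2+x'n^{1/3}/(1-\delta)\le xn^{1/3}$.

Let $P''$ give the middle jumps the density $(1+\zeta')/n$ instead. Then $\tilde X(1+u)$ is a shifted binomial variable with mean $\zeta(u)$ and variance at most $2\min(u,n-u)\le C\zeta(u)^{3/2}$. By Bernstein's inequality it falls below $(1-\delta/2)\zeta(u)$ with probability at most $e^{-c\sqrt r}$. Take a union bound over integer $u$. Between consecutive integers, $\tilde X$ drops by at most $1$ and $\zeta$ changes by at most $1$. Hence $P''(G)\to1$.

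Since $\int\zeta'=0$ and $\sup|\zeta'|\to0$, the relative entropy is
\[
\mathrm{KL}(P''\|P')=\int_0^n(1+\zeta')\log(1+\zeta')\le(1+o(1))\frac{2\pi^2}{x'^2}n^{1/3}.
\]
Apply the entropy inequality $\log P'(G)\ge-(\mathrm{KL}(P''\|P')+\log2)/P''(G)$, and let $x'\uparrow x$.
\end{proof}

\subsection{Growth of the bet}

\begin{lemma}\label{lem:growth}
Let $a$ satisfy $0<s_a\le2/3$. Put $q=s_a/(1-s_a)$ and $\psi=\varphi_a/(1-s_a)$, and let $0<\varepsilon<\psi/4$. There are $R,K_1,K_2,C$ such that, for all $k\in\cK$, all $d$, and $0\le j_1\le j_2\le\infty$,
\begin{align*}
\Q_k(V<e^d,\ j_1\le|J|\le j_2)\le{}& Ce^{qd+2\varepsilon n^{1/3}-(\psi-4\varepsilon)j_1}\,\Q_k(|J|\le j_2)\\
&+Cn^{3/2}e^{-n^{1/3}/\varepsilon}.
\end{align*}
The same bound holds if the background starts from a value $Y_0$ that is independent of the tree and stochastically smaller than the stationary value.
\end{lemma}

\begin{proof}
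Let $\beta_t=(1-a)b_t\chi_t/\alpha$ and
\[
D=\int_0^\infty\beta_t\,dt+(\log a)\cdot\#\{\text{outer events }t:\chi_t=1\}.
\]
We bound an exponential moment of $D$ and compare $\log V$ with $D$.

\emph{Step 1: choice of $R$.} Condition on the tree, so that $J$ is deterministic. The process $Y$ weighted by $e^{-qD}$ has generator $\cG_0$ when $\chi=0$. When $\chi=1$ it has generator
\[
\cG_1f(y)=-yf'(y)+(\mu+\alpha y)\Big[a^{-q}f(y+1)-\Big(1+\frac{q(1-a)}\alpha\Big)f(y)\Big].
\]
Set $\theta_0=(a-\alpha)-q(1-a)=-\alpha\psi/\mu<0$. The identity $qI_a=I-I_a$ is equivalent to $\alpha a^{-q}e^{\theta_0}=a$. It follows that
\[
\cG_1e^{\theta y}=\Big[\frac\mu\alpha\big(g(\theta)+\theta\big)+g(\theta)y\Big]e^{\theta y},\qquad g(\theta)=a(e^{\theta-\theta_0}-1)-(\theta-\theta_0).
\]
In particular, $\cG_1e^{\theta_0y}=-\psi e^{\theta_0y}$.

The function $g$ is convex and vanishes at $\theta_0$. It is negative at $\theta_0+2(1-a)$, because $e^{2t}<(1+t)/(1-t)$ for $0<t<1$. Since $q\le2$, we have $\theta_0<0<\theta_0+2(1-a)$, so $g(0)<0$. Choose $\theta_1\in(0,\log(1/\alpha)]$ with $g(\theta_1)<0$. For $i=0,1$ and all $y\ge0$,
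\[
(\cG_i+\psi)e^{\theta_1y}\le(C-cy)e^{\theta_1y}\le C_1e^{\theta_0y}
\]
for some constant $C_1$.

Let $\eta=\varepsilon/C_1$ and $f(y)=e^{\theta_0y}+\eta e^{\theta_1y}$. Then $(\cG_1+\psi)f\le\varepsilon f$ everywhere. The function $(\cG_0+\psi)e^{\theta_0y}$ is bounded, so we can choose $R$ such that $(\cG_0+\psi)f\le0$ on $(R,\infty)$. Write $D_t$ for the part of $D$ accumulated by time $t$. On each active interval,
\begin{equation}\label{eq:super}
e^{-qD_t+(\psi-\varepsilon)t}f(Y_t)\quad\text{is a nonnegative supermartingale.}
\end{equation}
Across a gap $[t,t']$ before an active interval, $D$ does not change. By \eqref{eq:moment} and $f\ge\eta$, we have $\E[f(Y_{t'})\mid Y_t]\le C_2f(Y_t)$. Here $C_2\ge2$ does not depend on $K_1$ or $K_2$.

\emph{Step 2: choice of $K_1$.} Now work under $\Q$ without conditioning. Let $p=\varepsilon^{-2}$, and let $\Sigma_t$ be the sum of $\log(1+\beta_r/X_{r-})$ over inner events $r\in(0,t]$. Then
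\[
\exp\Big(-p\Sigma_t+\int_0^tX_r\big[1-(1+\beta_r/X_r)^{-p}\big]dr\Big)
\]
is a positive local martingale. The process $\beta$ is bounded in terms of $R$. Uniformly over this range, $X[1-(1+\beta/X)^{-p}]\to p\beta$ as $X\to\infty$. Choose $K_1$ so that this expression is at least $p(\beta-\varepsilon)$ for $X\ge K_1$.

We have $X\ge K_1$ on $J$, $\beta=0$ off $J$, and $\log V-D=\Sigma_\infty-\int\beta$. Markov's inequality gives
\begin{equation}\label{eq:compare}
\Q\big(\log V<D-\varepsilon|J|-\varepsilon n^{1/3}\big)\le e^{-n^{1/3}/\varepsilon}.
\end{equation}
Under $\Q_k$ this bound is multiplied by at most $Cn^{3/2}$.

\emph{Step 3: choice of $K_2$.} Each active interval has length at least $\log(K_2/K_1)$. Choose $K_2$ so that this is at least $(\log C_2)/\varepsilon$. There are then at most $\varepsilon|J|/\log C_2$ active intervals. Apply the bound for gaps and \eqref{eq:super} alternately, and use $f\ge\eta$ at the end. This gives
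\[
\E[e^{-qD}\mid\text{tree}]\le\eta^{-1}\,\E f(Y_0)\,e^{-(\psi-2\varepsilon)|J|}.
\]
By \eqref{eq:moment}, $\E f(Y_0)\le1+\eta\E e^{\theta_1Z_0}<\infty$, also for a stochastically smaller $Y_0$. Since $q\le2$,
\[
\Q\big(D<d+\varepsilon|J|+\varepsilon n^{1/3}\mid\text{tree}\big)\le Ce^{qd+2\varepsilon n^{1/3}-(\psi-4\varepsilon)|J|}.
\]
Integrate over $\{j_1\le|J|\le j_2\}$ under $\Q_k$, and add the probability of the event in \eqref{eq:compare}.
\end{proof}

\begin{lemma}\label{lem:converse}
Let $o_T$ be the root of $\cT_T$. For any bet \eqref{eq:bet}, any $d$, and large $T$,
\[
p_T(L)\le Ln^2e^{-d}+\P\big(B_T\in\cK,\ V(o_T)<e^d\big)+e^{-cn^{2/5}}.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:range}, \eqref{eq:mecke}, Lemma~\ref{lem:duration}(i) and Lemma~\ref{lem:burst}. Outside an event of probability $e^{-cn^{2/5}}$, we have $B_T\in\cK$, the tree $\cT_T$ lasts at most $4n$, and $[o_T,o_T+4n]$ contains at most $n^2$ events.

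Enlarge the list by adding the $n^2-1$ events that precede each listed event. Outside the exceptional event, if the original list meets $\cT_T$, then the enlarged list contains $o_T$. The enlarged list depends only on $S$ and independent randomness. By Lemma~\ref{lem:bet}, it contains an event with $V\ge e^d$ with probability at most $Ln^2e^{-d}$.
\end{proof}

\subsection{Long lists: proof of Theorem \ref{thm:long}}\label{app:long}

\paragraph{Upper bound.}
Fix $x'>x/\kappa$ and $x_1\in(x,\kappa x')$. As $a\downarrow\alpha$, we have $\psi/q=\varphi_a/s_a\to\kappa$. So we can choose $a$ and $\varepsilon$ in Lemma~\ref{lem:growth} with $(\psi-4\varepsilon)x'>qx_1$. Take $d=x_1\sqrt n$, so that $Ln^2e^{-d}\to0$. The lemma gives
\[
\max_{k\in\cK}\Q_k(V<e^d,\ |J|\ge x'\sqrt n)\le e^{-cn^{1/3}}.
\]
By \eqref{eq:mecke}, the corresponding event for $\cT_T$ has probability $o(1)$.

The event $\{|J|<x'\sqrt n\}$ concerns only the tree. By Lemma~\ref{lem:duration}(ii), it holds for $\cT_T$ with probability at most $F(x')+o(1)$. Lemma~\ref{lem:converse} now gives $\limsup p_T(L)\le F(x')$. Let $x'\downarrow x/\kappa$.

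\paragraph{Lower bound.}
We may assume $x>0$. Fix $x'\in(0,x/\kappa)$ and $\varepsilon\in(0,\lambda_\alpha)$ with $(\kappa+I\varepsilon)x'<x$. Use the scan rule with
\[
h=\lceil x'\sqrt n\rceil+1,\qquad m=\min\cK+(\lambda_\alpha-\varepsilon)h .
\]
Since $A-I\lambda_\alpha=\kappa$, Lemma~\ref{lem:burst} gives $\E|\cL|\le n^{O(1)}e^{(\kappa+I\varepsilon)h}=o(L)$. So all of $\cL$ is listed with probability tending to one.

With probability $F(x')+o(1)$, we have $B_T\in\cK$, $0<o_T\le T-h$, and $\cT_T\subset[o_T,o_T+h-1]$. Choose $M$ with $\mu E_\alpha[W;\ W\le M,\ H\le M]>\lambda_\alpha-\varepsilon$. The trees with size and duration at most $M$ are independent of the trees with size in $\cK$. By the law of large numbers, they put at least $(\lambda_\alpha-\varepsilon)h$ events in $[o_T,o_T+h-1]$ with probability tending to one. The window with $i=\lceil o_T\rceil-1$ contains this interval and is then flagged. Hence $\liminf p_T(L)\ge F(x')$. Let $x'\uparrow x/\kappa$. \qed

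\subsection{Short lists: proof of Theorem \ref{thm:short}}\label{app:short}

Write $\Gamma=\Gamma(\ell)$ and let $a$ attain the maximum. By Section~\ref{app:basic}, $s=s_a\in(0,2/3]$ and $\Gamma=\Phi(s)-s\ell>0$.

\paragraph{Upper bound.}
Take $d=(\ell+\Gamma)n^{1/3}$. The first term in Lemma~\ref{lem:converse} is then $\exp(-(\Gamma-o(1))n^{1/3})$. For the second term, use \eqref{eq:mecke} and the bet of Lemma~\ref{lem:growth}, with $1/\varepsilon$ an integer.

Split the range of $|J|/n^{1/3}$ into $[1/\varepsilon,\infty)$ and finitely many intervals $[x-\varepsilon,x]$. Apply Lemma~\ref{lem:growth} to each piece, and Lemma~\ref{lem:duration}(iii) to the bounded pieces. The lower limit of $-n^{-1/3}\log\max_{k\in\cK}\Q_k(V<e^d)$ is at least the smaller of $1/\varepsilon$ and
\[
\min\Big\{\frac{\psi-4\varepsilon}{\varepsilon},\ \inf_{x>0}\Big[(\psi-4\varepsilon)(x-\varepsilon)+\frac{2\pi^2}{x^2}\Big]\Big\}-q(\ell+\Gamma)-2\varepsilon .
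\]
By \eqref{eq:Phi}, as $\varepsilon\to0$ this tends to
\[
\frac{\Phi(s)-s(\ell+\Gamma)}{1-s}=\Gamma .
\]
Therefore $p_T(L)\le\exp(-(\Gamma-o(1))n^{1/3})$.

\paragraph{Lower bound.}
Let $x$ attain the minimum in \eqref{eq:Phi}, and write $\lambda=\lambda_a$. The maximizer $s$ is interior, so $\Phi'(s)=\ell$. Differentiating \eqref{eq:Phi} and using \eqref{eq:phi} gives the first identity below. Substituting it in $\Gamma=\Phi(s)-s\ell$ gives the second:
\begin{equation}\label{eq:saddle}
\ell=x(A-I\lambda)-\frac{2\pi^2}{x^2},\qquad \Gamma=\frac{2\pi^2}{x^2}+x\Big[sI\lambda-\mu\Big(\frac a\alpha-1\Big)\Big].
\end{equation}
Fix $\varepsilon\in(0,\lambda)$. Use the scan rule with $h=\lceil xn^{1/3}\rceil+1$ and $m=n+(\lambda-\varepsilon)h$. Lemma~\ref{lem:burst}, with $\omega\uparrow2\pi^2$, and \eqref{eq:saddle} give
\begin{equation}\label{eq:listsize}
\E|\cL|\le\exp\big((\ell+I\varepsilon x+o(1))n^{1/3}\big).
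\end{equation}

Insert a tree with law $P_\alpha$ at a time $t\in(0,T-h]$, and let $\Delta=[t,t+h-1]$. Consider three independent events.
\begin{itemize}
\item[$G_1$:] The inserted tree lies in $\Delta$ and has between $n$ and $2n$ events.
\item[$G_2$:] The background trees rooted in $\Delta$ lie in $\Delta$, and their total size is within $\varepsilon h$ of $\lambda h$.
\item[$G_3$:] Among the remaining background trees, none rooted in $[0,T]$ has size at least $n$. They have at most $n$ events within distance $h$ of $\Delta$. The scan applied to them alone flags at most $4\E|\cL|$ events.
\end{itemize}

Lemma~\ref{lem:shorttree} bounds $\P(G_1)$ from below. The first two conditions in $G_3$ fail with probability $o(1)$, by first moment bounds. The third fails with probability at most $1/4$, because $\cL$ is increasing in the set of events. So $\P(G_3)\ge1/2$ for large $T$.

For $G_2$, forbid roots in the last $\sqrt h$ time units of $\Delta$, which has probability $e^{-\mu\sqrt h}$. On the rest of $\Delta$, of length $h'=h-1-\sqrt h$, multiply the intensity of the Poisson process of trees by $e^{sIW}$. By \eqref{eq:tilt}, the new process has root rate $\mu a/\alpha$ and tree law $P_a$. Under the new law, the total size $W_{\rm tot}$ satisfies $W_{\rm tot}/h\to\lambda$ in probability. Since $E_aH^2<\infty$, with probability tending to one no tree lasts longer than $\sqrt h$. The density of the old law with respect to the new one is $\exp(-sIW_{\rm tot}+\mu(a/\alpha-1)h')$. Hence
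\[
\P(G_2)\ge\exp\Big(-h\Big[sI(\lambda+\varepsilon)-\mu\Big(\frac a\alpha-1\Big)+o(1)\Big]\Big).
\]

On $G_1\cap G_2\cap G_3$, the inserted tree is the unique largest one, and it lies in a flagged window. The windows that meet $\Delta$ contain at most $4n$ events in total. All other windows contain only events of the trees in $G_3$. Thus $|\cL|\le4\E|\cL|+4n$. By the Mecke formula, the success probability is at least
\[
\mu(T-h)\,\P(G_1)\P(G_2)\P(G_3)\,\min\Big\{1,\frac{L}{4\E|\cL|+4n}\Big\}.
\]
Since $T\ge ce^{In}$, \eqref{eq:saddle} and \eqref{eq:listsize} bound this from below by $\exp(-(\Gamma+2I\varepsilon x+o(1))n^{1/3})$. Let $\varepsilon\to0$. \qed

\subsection{Size of the largest tree: proof of Theorem \ref{thm:size}}\label{app:size}

Let $\Lambda_k=\mu TP_\alpha(W\ge k)$, so that $\P(B_T<k)=e^{-\Lambda_k}$. Let $k_T$ be the least $k$ with $\Lambda_k\le1$. By \eqref{eq:tilt}, $k_T=n-\frac3{2I}\log n+O(1)$ and $B_T-k_T$ is tight. It therefore suffices to prove, for $k=k_T+j$ with $j$ fixed, that
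\begin{equation}\label{eq:var}
\operatorname{Var}\big(\P(B_T<k\mid S)\big)\to0 .
\end{equation}
For such $k$ we have $\Lambda_k=O(1)$, and $k\in\cK$ for large $T$.

Cut $[0,T]$ into $M=\lfloor T/n^2\rfloor$ equal blocks. Let $S_i$ be the set of timestamps of all trees rooted in block $i$. Let $u_i$ be the conditional probability, given $S_i$, that one of these trees has size at least $k$. The $u_i$ are independent and identically distributed.

The sets $S_i$, together with the timestamps of the trees rooted outside $[0,T]$, determine $S$. Given all of these, $\{B_T<k\}$ has probability $\prod_i(1-u_i)$. So the variance in \eqref{eq:var} is at most
\[
\operatorname{Var}\prod_i(1-u_i)=\big(\E(1-u_1)^2\big)^M-(1-\E u_1)^{2M}\le M\operatorname{Var}u_1\le M\E u_1^2 .
\]

Fix a bet from Lemma~\ref{lem:growth} and apply it within $S_1$. Thus $Y$ counts only outer events of $S_1$, and the term $\mu$ in $b_t$ is replaced by $0$ after the block ends. The proof of Lemma~\ref{lem:bet} applies unchanged, conditionally on $S_1$.

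Let $d=n^{1/3}$. Call a tree \emph{bad} if it has size at least $k$ and its root has $V<e^d$. Let $u'$ be the conditional probability, given $S_1$, that the block has a bad tree. Then $u_1\le|S_1|e^{-d}+u'$, and so
\[
M\E u_1^2\le n^3e^{-d}M\E u_1+M\P(|S_1|>n^3)+M\E u' .
\]
The first term tends to zero because $M\E u_1\le\Lambda_k$. For the second, \eqref{eq:tilt} gives $E_\alpha e^{IW}=1/\alpha$, so $\E e^{I|S_1|}=e^{AT/M}=e^{O(n^2)}$. Since $M\le e^{In}$, this term also tends to zero.

The third term is at most the expected number of bad trees in all blocks, which we bound by the Mecke formula. Trees with size above $\max\cK$ contribute $o(1)$. Trees rooted within $5n$ of the end of their block contribute $O(\Lambda_k/n)$. Trees with size in $\cK$ and $H>4n$ contribute $o(1)$, by Lemma~\ref{lem:duration}(i).

For every other tree, $J\subset[0,H+\log W]\subset[0,5n]$. Its value of $V$ is therefore the same as if roots kept arriving after the block ends. Its $Y_0$ is stochastically smaller than the stationary value. Lemma~\ref{lem:growth} with $j_1=\delta\sqrt n$ and $j_2=\infty$, together with Lemma~\ref{lem:duration}(ii), bounds the contribution of these trees by $\Lambda_k(F(\delta)+o(1))$ for every $\delta>0$. Letting $\delta\to0$ proves \eqref{eq:var}. \qed

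\end{document}
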